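# The trace reconstruction problem for unordered spider graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the trace reconstruction problem for spiders whose legs carry no left-to-right order. Let $n$ be the number of labeled nodes and $d$ the length of each leg, and delete each labeled node with a fixed probability $q\in(0,1)$. For $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, we prove that $\exp(d^{1/2+o(1)})$ traces are necessary and sufficient. The lower bound applies to all algorithms. The upper bound uses correlations between the legs of a single trace, without which $\exp(d^{1-o(1)})$ traces are needed. We also show that $\exp(n^{1/3+o(1)})$ traces suffice for every $d$, and that the threshold for polynomially many traces is $d=\Theta(\log n)$.

**Keywords:** Trace reconstruction, Spider graphs, Population recovery, Prouhet–Tarry–Escott problem

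## 1 Introduction

In *string trace reconstruction* [2], an unknown binary string of length $n$ must be recovered from independent *traces*, each formed by deleting every bit with probability $q$. Mean-based algorithms use $\exp(\Theta(n^{1/3}))$ traces [8, 13], and Chase [5] reached $\exp(\tilde O(n^{1/5}))$ by other means. In 2026, Burudgunte, Valiant and Wang [4] proved a quasipolynomial upper bound. Two subsequent preprints give the upper bound $\exp((\log n)^{3+o(1)})$ and the lower bound $n^{\Omega(\log\log n)}$ [14, 15].

Davies, Rácz and Rashtchian [7] extended the problem to trees, motivated by branched DNA molecules such as those detected in [10]. One of their main examples is the *$(n,d)$-spider*, a root with $\ell=n/d$ paths of $d$ labeled nodes attached. For $d\le\log_{1/q}n$, Sun and Yue [16] gave a mean-based algorithm using $\exp(O((nq^d/d)^{1/3}\log^{2/3}n))$ traces. Their reason for studying such variants is that the upper and lower bounds might be made to meet.

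Both papers assume that a trace lists its legs in their original order. Reading the legs in that order gives a string trace [11], so ordered spiders now inherit the quasipolynomial upper bound. However, a graph has no such order, and the arms of a molecule do not come numbered. We therefore study spiders up to isomorphism. Equivalently, we are given an unordered pool of $\ell$ strings, and each sample contains one trace of every string.

The closest earlier work is on *population recovery*, in which each sample is one trace of a random member of the pool [1, 12]. Narayanan's algorithm [12] uses $\exp(\tilde O(d^{1/3})\ell^2)$ samples. Once $\ell\ge d^{1/3}$, this is no better than waiting for legs to survive intact, which takes $\exp(O(d))\operatorname{poly}(n)$ traces.

Let $T(\ell,d)$ be the least number of traces from which every unordered $(n,d)$-spider can be reconstructed with probability $1-1/n$. Throughout, $q$ is fixed and known, and constants may depend on it. Our main result is the following.

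**Theorem 1.1.** *If $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, then $T(\ell,d)=\exp(d^{1/2+o(1)})$.*

This follows from two quantitative bounds, the second applied with an arbitrarily large fixed $k$.

**Theorem 1.2.** *There is a constant $C$ such that, for all $\ell,d$ with $n=\ell d$ sufficiently large,*
$$\log T(\ell,d)\le Ce^{C\sqrt{\log d}}\min\left\{\sqrt d\,\log^{3/2}n,\ \ell\log n\right\}.$$
*The same bound holds if the legs have unknown lengths, each at most $d$.*

**Theorem 1.3.** *There is a constant $c>0$ such that, for every integer $k\ge2$ with $k^2\log\ell\le cd$ and $d^k\le\ell^c$, and $\ell$ sufficiently large,*
$$\log T(\ell,d)\ge c\log\ell\left(\frac d{\log\ell}\right)^{\frac12-\frac1{2k}}.$$

**Corollary 1.4.** *For all $d$, we have $T(\ell,d)\le\exp(n^{1/3+o(1)})$, and there are infinite families with $T(\ell,d)\ge\exp(n^{\Omega(1)})$. Moreover, for a sufficiently large constant $C$ and $\ell\ge\log^Cn$, we have $T(\ell,d)=n^{O(1)}$ if and only if $d=O(\log n)$.*

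Thus forgetting the order of the legs turns a quasipolynomial problem into a stretched-exponential one. The exponent $1/2$ cannot be reached through population recovery: when the pool is a sufficiently large polynomial in $d$, individually sampled legs require an exponent arbitrarily close to $1$ (Proposition 4.3).

Several ingredients come from earlier work.

- The generating function in Lemma 2.5 appears in [6, 12].
- Section 3.2 adapts the multiscale induction of [4], including its use of the first discrepancy, Jensen's inequality and a linearity test. We need a different form of it and give a full proof.
- The halving step in Section 3.4 is standard in population recovery [17].
- Section 4 builds on the binomial mixtures of [1], the classical pigeonhole argument for the Prouhet–Tarry–Escott problem (see [3]), and an orthogonal expansion of the kind used in [9].

The main new step is Proposition 3.5, which locates a pattern exactly by multiplying about $\sqrt d$ low-frequency statistics of the same leg.

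## 2 Preliminaries

### 2.1 Unordered spiders

**Definition 2.1.** An *unordered $(n,d)$-spider* is a multiset $X$ of $\ell=n/d$ words in $\{0,1\}^d$, called its *legs*. Each word lists the labels on one path, starting next to the root.

For Theorem 1.2 we allow any $\ell$ words of length at most $d$, including empty words. In either case there are at most $4^n$ spiders.

### 2.2 Deletion channel for unordered spiders

Put $p=1-q$. A *trace* of $X$ is the multiset obtained by retaining each letter of each leg independently with probability $p$. Since $\ell$ is known, we record a leg that disappears as an empty word. For a word $x$ and a function $g$ on words, let $\mu_x(g)$ be the expectation of $g$ on a trace of $x$.

For two spiders, let $\varepsilon(X,X')$ be the total variation distance between their trace distributions. For a function $F$ on words, write
$$\langle X-X',F\rangle=\sum_{x\in X}F(x)-\sum_{x\in X'}F(x).$$

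**Lemma 2.2.** *If $\varepsilon(X,X')\ge\varepsilon$ for all distinct spiders, then $T=O(n/\varepsilon^2)$. If $\varepsilon(X,X')\le\varepsilon$ for some distinct pair, then $T\ge1/(3\varepsilon)$.*

*Proof.* For each pair of candidates, fix an event whose probabilities under them differ by at least $\varepsilon$. The *better match* is the candidate whose probability is closer to the empirical frequency. By Hoeffding's inequality and a union bound, the true spider wins all its comparisons with probability $1-1/n$ after $O(n/\varepsilon^2)$ traces.

Conversely, $T$ traces give total variation distance at most $T\varepsilon$, and reconstruction requires this to be at least $1/3$. ∎

A trace contains only one noisy copy of each leg. Nevertheless, its distribution determines statistics that would seem to require many copies of the same leg.

**Lemma 2.3.** *If $r\ge1$ and $|g_1|,\dots,|g_r|\le1$, then*
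$$\Big|\Big\langle X-X',\ x\mapsto\prod_{b=1}^r\mu_x(g_b)\Big\rangle\Big|\le(22\ell)^r\,\varepsilon(X,X').$$

*Proof.* Let $Y$ range over the legs of a trace of $X$. By independence,
$$P_X(z):=\mathbb E\prod_Y\Big(1+\sum_bz_bg_b(Y)\Big)=\prod_{x\in X}\Big(1+\sum_bz_b\mu_x(g_b)\Big).$$
If all $|z_b|\le1/(4r\ell)$, the random product lies within $1/2$ of $1$. Hence $|P_X-P_{X'}|\le\varepsilon(X,X')$ and $|\log P_X-\log P_{X'}|\le2\varepsilon(X,X')$.

The coefficient of $z_1\cdots z_r$ in $\log P_X$ is $(-1)^{r-1}(r-1)!\sum_{x\in X}\prod_b\mu_x(g_b)$. Cauchy's estimate finishes the proof, since $2(4r\ell)^r/(r-1)!\le(22\ell)^r$. ∎

**Example 2.4.** Take $X=\{00,11\}$ and $X'=\{01,10\}$, and let $g$ be half the number of ones. The sum of $\mu_x(g)$ is $p$ for both spiders. The sum of $\mu_x(g)^2$ is $p^2$ for $X$ and $p^2/2$ for $X'$.

### 2.3 Generating functions for traces of legs

For functions $\phi_1,\dots,\phi_j:\{0,1\}\to\{0,1\}$, define
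$$G_x(\lambda_1,\dots,\lambda_j)=\sum_{0=i_0<i_1<\dots<i_j\le|x|}\ \prod_{s=1}^j\phi_s(x_{i_s})\,\lambda_s^{\,i_s-i_{s-1}-1},$$
with the convention $0^0=1$.

**Lemma 2.5.** *If $Y$ is a trace of $x$, then $\mathbb E\,G_Y(w_1,\dots,w_j)=p^jG_x(q+pw_1,\dots,q+pw_j)$.*

*Proof.* The selected letters survive with probability $p^j$. Each other letter in the $s$-th gap independently contributes $1$ if deleted and $w_s$ if retained. ∎

For the upper bound, we append $10^{2d}$ to every leg. We can simulate this on traces, so it does not increase $\varepsilon(X,X')$. The legs then lie in
$$\mathcal W=\{u10^{2d}:|u|\le d\}$$
and have length at most $D=3d+1$. Two distinct words of $\mathcal W$ first differ at a position $t^*\le d+1$, and every word of $\mathcal W$ has length at least $t^*+d$. We assume below that $D\ge1/p$.

Let
$$\Sigma=\{\lambda\in\mathbb C:|1-\lambda|\le3(1-|\lambda|)\}.$$
This set contains $0$ and $1$ and is closed under conjugation. It is closed under multiplication because $|1-\lambda\lambda'|\le|1-\lambda|+|\lambda||1-\lambda'|$. It also contains $e^{-z}$ whenever $|\operatorname{Im}z|\le2\operatorname{Re}z$, because $|1-e^{-z}|\le|z|\int_0^1|e^{-sz}|\,ds$.

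An *elementary kernel* on $\mathbb Z$ is either $\mathbf 1[h=0]$ or $\mathbf 1[\pm h\ge1]\lambda^{|h|-1}$ with $\lambda\in\Sigma$.

**Definition 2.6.** Take a rooted tree with $k$ vertices, a function $\phi_v:\{0,1\}\to\{0,1\}$ at each vertex, and an elementary kernel $\kappa_{vv'}$ on each edge. The associated *monomial* is
$$M(x,t)=\sum_{\substack{1\le i_v\le|x|\\ i_{\rm root}=t}}\ \prod_v\phi_v(x_{i_v})\prod_{vv'}\kappa_{vv'}(i_{v'}-i_v),\qquad x\in\mathcal W,\ t\in\mathbb Z.$$
A *statistic* is a linear combination $\Phi=\sum c_MM$ of monomials. Its norm $\|\Phi\|$ is the infimum of $\sum|c_M|D^{3k(M)}$ over all such representations.

Statistics vanish unless $1\le t\le|x|$. They form a finite-dimensional space, so the triangle inequality also applies to integrals. Conjugation preserves the norm, and gluing roots shows that $\|\Phi\Phi'\|\le\|\Phi\|\|\Phi'\|$.

For $1\le t\le|x|$, put
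$$(\kappa*\Phi)(x,t)=\sum_h\kappa(h)\Phi(x,t-h),$$
and put $(\kappa*\Phi)(x,t)=0$ for other $t$. If $\kappa$ is elementary, adding a new root shows that $\|\kappa*\Phi\|\le D^3\|\Phi\|$.

We will filter with Gaussians. For $S\ge1$, let $\gamma_S(t)=e^{-t^2/S^2}/Z_S$, where $Z_S=\sum_{u\in\mathbb Z}e^{-u^2/S^2}\in[1,3S]$. For real $t$ and $a\ge0$,
$$\sum_{u\in\mathbb Z}\gamma_S(t-u)\le1,\qquad\sum_{u\ge0}\gamma_S(a+u)\le e^{-a^2/S^2}.\tag{1}$$
The first inequality follows from Poisson summation, and the second from $(a+u)^2\ge a^2+u^2$.

**Lemma 2.7.** *Let $\kappa(h)=\gamma_S(h-h_0)e^{i\xi(h-h_0)}$, or its restriction to $h\ge1$. Then*
$$\|\kappa*\Phi\|\le CD^3\exp(S^2\xi^2+2h_0^2/S^2)\,\|\Phi\|.$$

*Proof.* Deforming the Fourier integral of a Gaussian to the contour $z=|v|/2+iv$, $v\in\mathbb R$, gives
$$e^{-y^2/S^2+i\xi y}=\frac S{2i\sqrt\pi}\int e^{S^2(z+i\xi)^2/4-zy}\,dz.$$
With $y=h-h_0$, this expresses $\kappa$ on $h\ge1$ as an integral of the elementary kernels $e^{-z(h-1)}$. On the contour,
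$$\operatorname{Re}(z+i\xi)^2\le\xi^2-v^2/4,\qquad|h_0|\operatorname{Re}z\le S^2v^2/32+2h_0^2/S^2.$$
The total mass of the coefficients is therefore at most $C\exp(S^2\xi^2+2h_0^2/S^2)$. The part $h\le-1$ is symmetric, and $|\kappa(0)|\le1$. ∎

Write $\widehat\Phi(\theta)$ for the function $x\mapsto\sum_t\Phi(x,t)e^{i\theta t}$ on $\mathcal W$. For a function $F$ on $\mathcal W$, define $\operatorname{cost}(F)$ to be the infimum of
$$\sum|c|\prod_b\Big(22\ell\,\|\Phi_b\|\,e^{C_0D\theta_b^2}\Big)$$
over representations $F=\sum c\prod_b\widehat\Phi_b(\theta_b)$. Empty products are allowed, and $C_0=C_0(q)$ is chosen in the next proof. On the finite-dimensional algebra of representable functions, cost is a submultiplicative seminorm.

**Lemma 2.8.** *There is a constant $\alpha>0$ such that $|\langle X-X',F\rangle|\le2\ell\operatorname{cost}(F)\,\varepsilon(X,X')^\alpha$.*

*Proof.* Constants contribute zero, so it suffices to treat $F=\prod_{b=1}^r\widehat M_b(\theta_b)$, where $r\ge1$ and $M_b$ is a monomial with $k_b$ vertices.

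Split each $\widehat M(\theta)$ according to the relative order of its indices, including ties. There are at most $D^k$ pieces. Since $\Sigma$ is closed under multiplication, each piece has the form
$$c\,G_x(\lambda_1e^{i\vartheta_1},\dots,\lambda_je^{i\vartheta_j}),\qquad|c|\le1,\quad j\le k,\quad\lambda_s\in\Sigma,\quad\vartheta_s\in\{0,\theta\}.$$
Replace each $\lambda_s$ by $\lambda_s(\zeta)=1-\zeta(1-\lambda_s)$. For $0<a\le1$, we have $|\lambda_s(a)|\le1-a|1-\lambda_s|/3$. Thus $|\lambda_s(\zeta)|\le1$ throughout the domain
$$\Omega=\bigcup_{0<a\le1}\{\zeta:|\zeta-a|<a/3\},$$
and the piece is bounded there by $D^k$.

Now suppose $|\zeta-p|\le p/6$, and put $w_s=(\lambda_s(\zeta)e^{i\vartheta_s}-q)/p$. We claim that $|w_s|\le e^{C_0\theta^2}$. With $w=(e^{i\vartheta_s}-q)/p$, we have
$$w_s=w\,\lambda_s(\zeta'),\qquad\zeta'=\frac{\zeta e^{i\vartheta_s}}{pw},\qquad|w|^2\le1+q\theta^2/p^2.$$
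If $|\theta|$ is below a suitable constant, then $|\zeta'-1|<1/3$, which proves the claim. For larger $|\theta|$, the bound $|w_s|\le2/p$ suffices. By Lemma 2.5, the piece therefore equals $\mu_x(g)$ for some $g$ with $|g|\le D^{2k}e^{C_0D\theta^2}$.

Choose one piece from each factor, and let $h(\zeta)$ be the pairing of their product with $X-X'$. Put $A=\prod_b(22\ell D^{2k_b}e^{C_0D\theta_b^2})$. Then $|h|\le2\ell A$ on $\Omega$, and Lemma 2.3 gives $|h|\le A\,\varepsilon(X,X')$ on the disk $|\zeta-p|\le p/6$. The two-constants theorem gives $|h(1)|\le2\ell A\,\varepsilon(X,X')^\alpha$, where $\alpha>0$ depends only on this disk and $\Omega$. Summing over the choices of pieces proves the lemma. ∎

## 3 Proof of the upper bound

### 3.1 Overview of the algorithm

We use the best-match algorithm of Lemma 2.2, so our task is to bound $\varepsilon(X,X')$ from below.

There is an elementary bound. Let $u$ be a longest word whose multiplicities in the unpadded spiders differ. The expected numbers of trace legs equal to $u$ differ by at least $p^d$. Hence $\varepsilon(X,X')\ge p^d/\ell$, and
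$$\log T=O(d+\log n).\tag{2}$$
This proves Theorem 1.2 when $d<\log^3n$. From now on, assume $d\ge\log^3n$ and put
$$\eta=\sqrt{\frac{\log n}d}\in[d^{-1/2},d^{-1/3}].$$
The letter $E$ denotes a quantity of the form $e^{O(\sqrt{\log d})}$, which may change from line to line.

By Lemma 2.8, it is enough to approximate the indicator of a single leg at low cost. The factor $e^{C_0D\theta^2}$ is polynomial in $n$ at frequencies $\theta=O(\eta)$. Locating a pattern exactly, however, requires all frequencies in $[0,2\pi)$.

We first find an *anchor*, meaning a nonnegligible local oscillation of frequency about $\eta$. Each further copy of the leg then lets us shift a frequency by about $\eta$. After $O(1/\eta)$ copies, any frequency has been moved close to zero.

### 3.2 Anchors

**Proposition 3.1.** *Let $x,y\in\mathcal W$ first differ at $t^*$. There are a statistic $\Phi$ with $|\Phi|\le1$, a frequency $\xi\in[\eta/2,\eta]$, numbers $K,S$ and an integer $L\le d$ satisfying*
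$$\log D\le K\le E,\qquad\|\Phi\|\le e^E,\qquad1000Kd\le S^2\le Ed,\qquad L\le E\sqrt{d\log n},$$
*such that $V=\kappa*\Phi$, with $\kappa(h)=\gamma_S(h)e^{i\xi h}$, has the following properties.*

*(a) $|V(x,t^*)-V(y,t^*)|\ge2e^{-K}$.*

*(b) If two words of $\mathcal W$ agree on $I=[\max(1,t^*-L),\,t^*+L]$, their values of $V(\cdot,t^*)$ differ by at most $e^{-K}n^{-5}$.*

We reduce the frequency from $1$ to $\eta$ in $J=\lceil\sqrt{\log d}\rceil$ steps. Let $A=10^6$, and set
$$B=\eta^{-1/J},\qquad\omega_j=B^{-j},\qquad K_j=A^{j+1}\log D,$$
$$S_j=\frac{\sqrt{K_{j+1}}}{2\omega_{j+1}}\quad(j<J),\qquad S_J=K_{J+1}\sqrt d.$$
Then $B,K_{J+1}\le E$ and $\omega_J=\eta$. Also, $S_{j+1}\ge10S_j$ and $1\le S_j\le E\sqrt d$.

Call a statistic *causal* if its value at $t\le|x|$ is determined by $x_1,\dots,x_t$. We construct real causal statistics $\Phi_j$ with $|\Phi_j|\le1$. Write
$$f(t)=\Phi_j(x,t^*+t),\qquad g(t)=\Phi_j(y,t^*+t),\qquad\Delta_j=f-g,$$
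so that $\Delta_j(t)=0$ for $t<0$. The induction hypothesis is
$$\Big|\sum_{t\ge0}\Delta_j(t)\,e^{-t^2/S_j^2-\omega_jt-i\theta t}\Big|\ge e^{-K_j}\quad\text{for some }|\theta|\le10\omega_j.\tag{3}$$
For $j=0$, take $\Phi_0(x,t)=x_t$ and $\theta=0$. The left side is then at least $1-\sum_{t\ge1}e^{-t}>0.4$.

In the next three lemmas, assume (3) and abbreviate $K=K_j$, $S=S_j$, $\omega=\omega_j$ and $\tau=e^{-5000K}$. Put
$$V_x(\xi)=\sum_uf(u)\gamma_S(u)e^{-i\xi u},\qquad V_y(\xi)=\sum_ug(u)\gamma_S(u)e^{-i\xi u}.$$
Call $\xi\in[-\omega,\omega]$ *good* if $|V_x(\xi)-V_y(\xi)|\ge2\tau$. Since $f$ and $g$ are real, the good set is symmetric.

**Lemma 3.2.** *The frequencies in $[-\omega,\omega]$ that are not good have measure less than $\omega/6$.*

*Proof.* The function $H(z)=\frac12\sum_{t\ge0}\Delta_j(t)\gamma_S(t)e^{-zt}$ is bounded by $1$ on the closed right half-plane. By (3),
$$|H(\omega+i\theta)|\ge e^{-K}/(6S)\ge e^{-2K}.$$
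The Poisson kernel at $\omega+i\theta$ is at least $1/(122\pi\omega)$ on $i[-\omega,\omega]$. Let $m$ be the measure in question. Subharmonicity of $\log|H|$ gives
$$-2K\le-\frac{5000Km}{122\pi\omega},$$
and hence $m<\omega/6$. ∎

**Lemma 3.3.** *Suppose $j<J$, and put $\omega'=\omega_{j+1}$. There are $r\le4$ and $\xi_1,\dots,\xi_r\in[-\omega,\omega]$ such that*
$$\Big|\sum_a\xi_a\Big|\le\frac{\omega'}2,\qquad\Big|\prod_aV_x(\xi_a)-\prod_aV_y(\xi_a)\Big|\ge\tau^6.$$

*Proof.* Suppose not. For good $\xi$, the pair $(\xi,-\xi)$ shows that $|V_x(\xi)|^2$ and $|V_y(\xi)|^2$ differ by less than $\tau^6$. One of the two moduli is at least $\tau$, so both are at least $\tau/2$.

Put $\rho=V_y/V_x$ on the good set. Any $r\le4$ good frequencies whose sum has absolute value at most $\omega'/2$ satisfy
$$\Big|\prod_a\rho(\xi_a)-1\Big|\le16\tau^2.$$
In particular, $\big||\rho|-1\big|\le16\tau^2$. The phase $\varphi=\arg\rho\in\mathbb R/2\pi\mathbb Z$ is odd, and $\sum_a\varphi(\xi_a)$ is within $32\tau^2$ of zero for each such tuple.

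By Lemma 3.2, every point of $[0,\omega]$ is a sum of two good frequencies. Fix a good $a\in[0,\omega]$ and let $m=\lceil2B\rceil$. For $0\le s\le m$, write $sa/m=\xi_s+\xi_s'$ with both summands good, and put $\psi_s=\varphi(\xi_s)+\varphi(\xi_s')$.

Tuples of sizes two, four and three show, respectively, that $\psi_0$, each $\psi_{s+1}-\psi_s$, and $\psi_m-\varphi(a)$ are within $32\tau^2$ of zero. Consequently,
$$|V_x(a)-V_y(a)|\le|\rho(a)-1|\le16\tau^2+32(m+2)\tau^2<2\tau.$$
This contradicts the choice of $a$. ∎

**Lemma 3.4.** *If $j<J$, there is a real causal statistic $\Phi_{j+1}$, bounded by $1$, that satisfies (3) at level $j+1$ and*
$$\log^+\|\Phi_{j+1}\|\le4\log^+\|\Phi_j\|+CB^2K_{j+1}.$$

*Proof.* Put
$$S'=S_{j+1},\qquad\Lambda=\omega'^2S^2=K_{j+1}/4,\qquad h_0=\lceil2\omega'S^2\rceil.$$
Then $\omega'h_0\le2\Lambda+1$, $4\Lambda\le h_0^2/S^2\le5\Lambda$, and $\tau^6\ge e^{-\Lambda/4}$. With the frequencies of Lemma 3.3, define
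$$\Phi'=\prod_{a=1}^r(\kappa_a*\Phi_j),\qquad\kappa_a(h)=\mathbf 1[h\ge1]\,\gamma_S(h-h_0)e^{i\xi_a(h-h_0)}.$$
This statistic is causal and bounded by $1$. Since $S^2\omega^2=B^2\Lambda$, Lemma 2.7 gives the required norm bound for $\Phi'$ and for its real and imaginary parts.

Let $\Delta'(t)=\Phi'(x,t^*+t)-\Phi'(y,t^*+t)$. We compare it with the entire function
$$U(t)=\prod_a\sum_uf(u)\gamma_S(t-h_0-u)e^{i\xi_a(t-h_0-u)}-\prod_a\sum_ug(u)\gamma_S(t-h_0-u)e^{i\xi_a(t-h_0-u)}.$$
Lemma 3.3 gives $|U(h_0)|\ge e^{-\Lambda/4}$. By (1),
$$|U(t)-\Delta'(t)|\le8e^{-4\Lambda}\qquad\text{for integers }0\le t\le d.\tag{4}$$

Next, use (1), the equality $f(u)=g(u)$ for $u<0$, and $|\sum\xi_a|\le\omega'/2$. Telescoping the two products gives, for real $t$ and $v$,
$$|U(t+iv)|\le e^{4v^2/S^2+\omega'|v|/2}\cdot\begin{cases}2,&t\ge0,\\8e^{-4\Lambda-4\omega'|t|},&t<0.\end{cases}\tag{5}$$
Thus $b(t)=U(t)e^{-t^2/S'^2-\omega't}$ satisfies
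$$|b(t+iv)|\le8e^{5v^2/S^2+\omega'|v|/2-\omega'|t|}.$$
For $|\theta|\ge10\omega'$, shift the contour of its Fourier integral by $(|\theta|-\omega'/2)S^2/10$ in the direction in which $e^{-i\theta t}$ decays. This gives
$$\Big|\int_{\mathbb R}b(t)e^{-i\theta t}\,dt\Big|\le\frac{16}{\omega'}\exp\Big(-\frac{(|\theta|-\omega'/2)^2S^2}{20}\Big).$$
Recall that $1/\omega'\le D\le e^{4\Lambda/A}$. By Poisson summation, the series $\beta(\theta)=\sum_{t\in\mathbb Z}b(t)e^{-i\theta t}$ therefore satisfies $|\beta(\theta)|\le e^{-4\Lambda}$ whenever $10\omega'\le|\theta|\le\pi$.

On the other hand, $\beta$ has the Fourier coefficient $b(h_0)$, and
$$|b(h_0)|\ge e^{-\Lambda/4-\Lambda/20-2\Lambda-1}\ge e^{-5\Lambda/2}.$$
Hence $|\beta(\theta)|\ge e^{-5\Lambda/2}$ for some $|\theta|\le10\omega'$.

In this series, discard the terms $t<0$ and replace $U$ by $\Delta'$. We bound the change using (5) for $t<0$, using (4) for $0\le t\le d$, and using $\omega'd\ge\sqrt d\ge4\Lambda$ for $t>d$. The total change is at most $Ce^{-4\Lambda}/\omega'\le e^{-3\Lambda}$.

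The resulting sum has modulus at least $2e^{-4\Lambda}=2e^{-K_{j+1}}$. Either $\operatorname{Re}\Phi'$ or $\operatorname{Im}\Phi'$ can therefore serve as $\Phi_{j+1}$. ∎

*Proof of Proposition 3.1.* Take $\Phi=\Phi_J$, $S=S_J$ and $K=5000K_J$. Lemma 3.4 gives $\log^+\|\Phi\|\le C4^JB^2K_J\le E$. Lemma 3.2 at level $J$ supplies a good $\xi\in[\eta/2,\eta]$, which proves (a).

For (b), truncate every kernel in the construction, including the final one, to
$$|h|\le L_0=\left\lceil10S\sqrt{K+\log n}\right\rceil.$$
Each kernel has width at most $S$ and center at most $S\sqrt K$. By (1), it loses $\ell^1$ mass at most $\delta=2e^{-81(K+\log n)}$. An existing error $e$ becomes at most $4(e+\delta)$ at the next level. The final error is thus at most
$$4^{J+1}\delta\le\tfrac12e^{-K}n^{-5}.$$
The truncated value at $t^*$ depends only on letters within distance $L=(J+1)L_0$ of $t^*$. Finally, $L\le E\sqrt{d\log n}\le d$. ∎

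### 3.3 Locating a pattern exactly

**Proposition 3.5.** *For distinct $x,y\in\mathcal W$, there are functions $\chi:\mathcal W\to\{0,1\}$ and $\widetilde\chi:\mathcal W\to\mathbb C$ such that*
$$\chi(x)\ne\chi(y),\qquad\max_{\mathcal W}|\widetilde\chi-\chi|\le3n^{-4},\qquad\operatorname{cost}(\widetilde\chi)\le\exp\big(E\sqrt{d\log n}\big).$$

*Proof.* Apply Proposition 3.1. After exchanging $x$ and $y$ if necessary, $|V(x,t^*)|\ge e^{-K}$. Let $\chi(x')$ indicate that $x'$ agrees with $x$ on $I$. Then $\chi(x)=1$ and $\chi(y)=0$.

Let $\Psi(x',t)$ indicate that the pattern $x_I$ occurs in $x'$ on $I+(t-t^*)$. This is a monomial on a path, so $\|\Psi\|\le D^{3(2L+1)}$. Put
$$R=V/V(x,t^*),\qquad N=\lceil8\pi/\eta\rceil.$$
Lemma 2.7 gives $\|R\|\le e^{E\log n}$. Property (b) gives, for every $x'\in\mathcal W$,
$$\big|(\Psi R^N)(x',t^*)-\chi(x')\big|\le(1+n^{-5})^N-1\le2n^{-4}.\tag{6}$$
By Fourier inversion,
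$$(\Psi R^N)(\cdot,t^*)=\frac1{2\pi}\int_0^{2\pi}e^{i\beta t^*}\,\widehat{\Psi R^N}(-\beta)\,d\beta.\tag{7}$$
We will approximate the integrand at low cost, uniformly in $\beta\in(0,2\pi)$.

**Shifting the frequency.** Let $\theta$ be normal with mean $\xi$ and variance $2/S^2$. Since $\gamma_S(h)e^{i\xi h}=Z_S^{-1}\mathbb Ee^{i\theta h}$, we have
$$V(x',t)=Z_S^{-1}\,\mathbb E\big[e^{i\theta t}\,\widehat\Phi(-\theta)(x')\big]\qquad(1\le t\le|x'|).\tag{8}$$
Put $c_*=1/(Z_SV(x,t^*))$, so that $|c_*|\le e^K$. For every $m\ge0$ and real $W$, (8) gives
$$\widehat{\Psi R^{m+1}}(W)=c_*\,\mathbb E\big[\widehat\Phi(-\theta)\,\widehat{\Psi R^m}(W+\theta)\big].$$
Take independent copies $\theta_1,\dots,\theta_N$ of $\theta$, and let $W_s=-\beta+\theta_1+\dots+\theta_s$. The last identity says that
$$M_s=c_*^s\prod_{b\le s}\widehat\Phi(-\theta_b)\cdot\widehat{\Psi R^{N-s}}(W_s),\qquad0\le s\le N,$$
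is a bounded martingale with values in the functions on $\mathcal W$.

Let $\nu$ be the first time at which $W_s\ge0$, with $\nu=\infty$ if there is no such time. Optional stopping gives $\widehat{\Psi R^N}(-\beta)=\mathbb EM_{\min(\nu,N)}$. Define
$$F_\beta=\mathbb E\big[M_\nu\mathbf 1[\nu\le N]\big].$$

**The error.** Since $N\xi\ge4\pi$, the Gaussian tail bound gives
$$\mathbb P[\nu>N]\le\mathbb P\Big[\sum_b\theta_b<2\pi\Big]\le e^{-N\xi^2S^2/16}\le e^{-15NK\log n}.$$
Moreover, $|M_N|\le D(De^K)^N\le e^{3NK}$. Therefore,
$$\max_{\mathcal W}\big|F_\beta-\widehat{\Psi R^N}(-\beta)\big|\le n^{-4}.\tag{9}$$

**The cost.** If $\nu\le N$, then $0\le W_\nu\le\theta_\nu$. The bounds on $K$, $\|\Phi\|$, $\|\Psi\|$ and $\|R\|$ now give
$$\operatorname{cost}(M_\nu)\le\exp\big(E(N\log n+L)\big)\prod_{b=1}^Ne^{2C_0D\theta_b^2}.$$
For large $d$ we have $S^2\ge32C_0D$, and $D\xi^2\le4\log n$. Thus
$$\mathbb Ee^{2C_0D\theta^2}\le e^{4C_0D\xi^2}\big(1-16C_0D/S^2\big)^{-1/2}=n^{O(1)}.\tag{10}$$
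Both $N\log n$ and $L$ are at most $E\sqrt{d\log n}$, so $\operatorname{cost}(F_\beta)\le\exp(E\sqrt{d\log n})$.

Finally, set $\widetilde\chi=\frac1{2\pi}\int_0^{2\pi}e^{i\beta t^*}F_\beta\,d\beta$. It has the required cost, and its error is bounded by (6), (7) and (9). ∎

### 3.4 Completing the proof

*Proof of Theorem 1.2.* Fix distinct padded spiders $X,X'$. Let $\mathcal U$ be the set of words whose multiplicities in them differ, so that $1\le|\mathcal U|\le2\ell$.

While at least two words of $\mathcal U$ remain, choose two and apply Proposition 3.5. The resulting $\chi$ divides the remaining words into two nonempty classes, and we keep the smaller one. After $m\le\log_2(2\ell)$ steps, one word remains.

We obtain a product $F$ of $m$ factors, each of the form $\chi$ or $1-\chi$, that equals $1$ on exactly one word of $\mathcal U$. In particular, $|\langle X-X',F\rangle|\ge1$.

Replace each $\chi$ by $\widetilde\chi$ to obtain $\widetilde F$. The pairing changes by at most $12\ell mn^{-4}<1/2$. Lemma 2.8 gives
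$$\frac12\le2\ell\operatorname{cost}(\widetilde F)\,\varepsilon(X,X')^\alpha\le\exp\big(E\sqrt d\,\log^{3/2}n\big)\,\varepsilon(X,X')^\alpha.$$
Lemma 2.2 now proves the first bound.

For the second bound, fix $x\in\mathcal U$. For each $y\in\mathcal U\setminus\{x\}$, let $P_y=V(\cdot,t^*)$ come from Proposition 3.1 for the pair $x,y$. By (8) and (10), $\operatorname{cost}(P_y)\le e^{E\log n}$. Also $|P_y|\le1$, and $|P_y(x)-P_y(y)|\ge e^{-E}$ by property (a). The function
$$\prod_{y\in\mathcal U\setminus\{x\}}\frac{P_y-P_y(y)}{P_y(x)-P_y(y)}$$
is the indicator of $x$ on $\mathcal U$, and its cost is at most $\exp(E\ell\log n)$. Lemmas 2.8 and 2.2 finish the proof. ∎

## 4 Proof of the lower bound

We construct two spiders whose legs have the same low-order moments of run lengths. Adding many identical legs then hides the correlations that could distinguish them.

### 4.1 Multisets with equal moments

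**Lemma 4.1.** *Let $k,K,R,H$ be positive integers with $K\ge k$ and*
$$(2eK/k)^k\big(\log(H+1)+2kR\big)<R^k\log(H+1).\tag{11}$$
*There are distinct multisets $\Theta,\Theta'$ of points of $\{0,\dots,R-1\}^k$, of the same size $m\le HR^k$, on which every polynomial of degree less than $K$ has the same sum.*

*Proof.* There are $(H+1)^{R^k}$ multisets with multiplicities at most $H$. For each one, record the sums of $\prod_i\binom{\theta_i}{\alpha_i}$ over its points, for all $|\alpha|<K$.

There are at most $(2eK/k)^k$ such sums. Each is an integer between $0$ and $HR^k2^{kR}$, so it has at most $(H+1)e^{2kR}$ possible values. By (11), two multisets have the same record. These products of binomial coefficients span the polynomials of degree less than $K$, including the constant $1$. ∎

### 4.2 An analytic family of legs

Assume $kR\le qd/32$. Put $b=\lfloor d/(2k)\rfloor-1$ and $b'=d-k(b+1)$, so that $b\ge d/(4k)$ and $b'\ge d/2$. For $\theta\in\{0,\dots,R-1\}^k$, define a leg of length $d$ by
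$$x(\theta)=0^{b+\theta_1}\,1\,0^{b+\theta_2}\,1\cdots0^{b+\theta_k}\,1\,0^{b'-\theta_1-\dots-\theta_k}.$$
Let $P_\theta$ be the distribution of the vector counting the surviving zeros in each of its $k+1$ runs. A trace of $x(\theta)$ can be generated from this vector using randomness independent of $\theta$. It therefore suffices to bound distances when these vectors are observed.

**Lemma 4.2.** *There are functions $\nu_\theta\in L^2(P_0)$, entire in $\theta\in\mathbb C^k$ and of mean zero, with the following properties for $\theta\in\{0,\dots,R-1\}^k$.*

*(a) $(1+\nu_\theta)P_0$ is a probability measure within total variation distance $(k+1)e^{-c_1d/k}$ of $P_\theta$.*

*(b) $\|\nu_{z\theta}\|_2\le C_1^k\exp(C_1k^2R^2/d)$ for all complex $|z|\le2$.*

*Here $c_1,C_1>0$ depend only on $q$.*

*Proof.* First consider one run of reference length $B\in\{b,b'\}$. Call its survivor count $j$ *typical* if $j\le B-qB/2$. For typical $j$ and integer $|u|\le qB/4$, the likelihood ratio of $\operatorname{Bin}(B+u,p)$ to $\operatorname{Bin}(B,p)$ is
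$$\rho_u(j)=q^u\prod_{i=0}^{j-1}\Big(1+\frac u{B-i}\Big).$$
This expression is entire in $u$. For complex $|u|\le qB/4$,
$$\log\rho_u(j)=u\Big(\log q+\sum_{i<j}\frac1{B-i}\Big)+O\Big(\frac{|u|^2}B\Big),$$
and the expression multiplying $u$ is $O((|j-pB|+1)/B)$. Hoeffding's bound $\mathbb Ee^{s|j-pB|}\le2e^{s^2B/8}$ therefore gives
$$\mathbb E\big[|\rho_u(j)|^2\,\mathbf 1[j\text{ typical}]\big]\le Ce^{C|u|^2/B},\qquad j\sim\operatorname{Bin}(B,p).\tag{12}$$

Let $\mathcal T$ be the event that all $k+1$ counts are typical. Let $r_\theta$ be $\mathbf 1_{\mathcal T}$ times the product of the corresponding ratios, with
$$(u_1,\dots,u_{k+1})=\Big(\theta_1,\dots,\theta_k,-\sum_i\theta_i\Big).$$
Define $\nu_\theta=r_\theta-\mathbb E_{P_0}r_\theta$. At the integer points under consideration,
$$(1+\nu_\theta)P_0=\mathbf 1_{\mathcal T}P_\theta+P_\theta(\mathcal T^c)P_0.$$
Hoeffding's inequality bounds $P_\theta(\mathcal T^c)$ and proves (a).

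At $z\theta$ with $|z|\le2$, each run satisfies $|u_i|\le qB_i/4$, and $\sum_i|u_i|^2/B_i\le24k^2R^2/d$. Multiplying (12) over the runs proves (b). ∎

### 4.3 Completing the proof

*Proof of Theorem 1.3.* Choose a small constant $a>0$, and then choose $c$ sufficiently small in terms of $a$ and $q$. Put $Q=\sqrt{d\log\ell}$ and
$$R=\left\lfloor\frac{aQ}k\right\rfloor,\qquad H=\lfloor\ell^{1/10}\rfloor,\qquad K=\left\lfloor\frac{aQ}{100}\Big(\frac{\log\ell}Q\Big)^{1/k}\right\rfloor.$$
The hypotheses imply
$$k\le K\le Q,\qquad aQ/2\le kR\le qd/32,\qquad HR^k\le\ell^{1/5}.$$
We also have $\log(H+1)\ge(\log\ell)/10$ and $\log(H+1)+2kR\le3Q$. Condition (11) follows from
$$\Big(\frac{2eK}{kR}\Big)^k\le\Big(\frac{4e}{100}\Big)^k\frac{\log\ell}Q<\frac{\log\ell}{30Q}.$$

Let $\Theta,\Theta'$ be given by Lemma 4.1. Let $X$ consist of the legs $x(\theta)$ for $\theta\in\Theta$, together with $\ell-m$ copies of $x(0)$. Define $X'$ from $\Theta'$ in the same way. These spiders are distinct.

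List the observed vectors in uniformly random order as $j^1,\dots,j^\ell$. For the $m$ legs coming from $\Theta=\{\theta^1,\dots,\theta^m\}$, replace $P_\theta$ by $(1+\nu_\theta)P_0$, and do the same for $\Theta'$. Since $d/k\ge Q/\sqrt c$ and $Q\ge\log\ell$, Lemma 4.2(a) bounds the total error by
$$2m(k+1)e^{-c_1d/k}\le e^{-Q}.$$
After this replacement, the density of the observation from $X$ with respect to $P_0^{\otimes\ell}$ is
$$U_\Theta=\mathbb E_\pi\prod_{s=1}^m\big(1+\nu_{\theta^s}(j^{\pi(s)})\big),$$
where $\pi$ is a uniformly random injection from $\{1,\dots,m\}$ into $\{1,\dots,\ell\}$.

We bound $U_{z\Theta}$ for $|z|\le2$. By Lemma 4.2(b) and the choices of $a$ and $c$, each $\nu_{z\theta^s}$ has norm at most $\beta=\ell^{1/10}$. Expand the product and consider a term containing $r$ of these functions.

Group its average by the image of those $r$ indices under $\pi$. The functions associated with different images are orthogonal, since every $\nu$ has mean zero. The term thus has norm at most $\beta^r\binom\ell r^{-1/2}$. Consequently,
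$$\|U_{z\Theta}\|_2\le\sum_{r=0}^m\binom mr\beta^r\binom\ell r^{-1/2}\le\sum_{r\ge0}\Big(\frac{em\beta}{\sqrt\ell}\Big)^r\le2.$$
The same bound holds for $\Theta'$.

The function $U_\Theta$ is entire and symmetric in the vectors $\theta^1,\dots,\theta^m$. Every symmetric polynomial of degree less than $K$ in these vectors is a polynomial in the power sums $\sum_s(\theta^s)^\alpha$ with $|\alpha|<K$. These power sums agree for $\Theta$ and $\Theta'$. Hence $U_{z\Theta}-U_{z\Theta'}$ vanishes to order at least $K$ at $z=0$.

The Schwarz lemma on $|z|\le2$ gives $\|U_\Theta-U_{\Theta'}\|_2\le4\cdot2^{-K}$. Therefore,
$$\varepsilon(X,X')\le2\cdot2^{-K}+e^{-Q}\le3\cdot2^{-K}.$$
Finally,
$$Q\Big(\frac{\log\ell}Q\Big)^{1/k}=\log\ell\Big(\frac d{\log\ell}\Big)^{\frac12-\frac1{2k}},$$
so Lemma 2.2 proves the theorem. ∎

*Proof of Corollary 1.4.* The upper bound follows from Theorem 1.2 and $\min\{\sqrt d,\ell\}\le n^{1/3}$. Theorem 1.3 with $k=2$ and $d=\lfloor\ell^{c/2}\rfloor$ gives the lower bound.

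If $d=O(\log n)$, then (2) gives polynomially many traces. Otherwise, pass to a sequence along which $d/\log n\to\infty$. Appending known zeros to the legs shows that $T(\ell,d)\ge T(\ell,d')$ for $d'\le d$. Apply Theorem 1.3 with $k=2$ and $d'=\min\{d,\lfloor\ell^{c/2}\rfloor\}$ to obtain
$$\log T(\ell,d)\ge c(\log\ell)^{3/4}d'^{1/4}.$$
If $d'=d$, then $\log\ell\ge\frac12\log n$, and the right side is $\omega(\log n)$. In the other case it is $\Omega(\ell^{c/8})$, which is $\omega(\log n)$ once $\ell\ge(\log n)^{16/c}$. ∎

The same construction shows why the algorithm must use correlations between legs.

**Proposition 4.3.** *Fix $k\ge4$ and suppose $\ell\ge d^k$. There are two distinct spiders for which the distributions of the trace of a uniformly random leg are within total variation distance $\exp(-\Omega(d^{1-3/k}))$.*

*Proof.* Take $R=\lfloor d^{1-2/k}\rfloor$, $H=1$ and $K=\lfloor c_kR^{1-1/k}\rfloor$, with $c_k>0$ small. For large $d$, condition (11) holds and $K=\Omega(d^{1-3/k})$. Form $X$ and $X'$ as above.

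The function $\sum_{\theta\in\Theta}\nu_{z\theta}-\sum_{\theta\in\Theta'}\nu_{z\theta}$ vanishes to order at least $K$ at zero. Since $R^2/d=o(K)$, Lemma 4.2(b) bounds its norm by $e^{o(K)}$ on $|z|\le2$. The Schwarz lemma and Lemma 4.2(a) complete the proof. ∎

## 5 Conclusion

For unordered spiders with $(\log n)^{\omega(1)}\le d\le n^{o(1)}$, the sample complexity is $\exp(d^{1/2+o(1)})$ at every fixed deletion probability. The algorithm does not need to know the leg lengths, and it improves on every method that samples legs individually.

Our bounds do not match when $d$ is a fixed power of $n$, and they concern the number of traces rather than running time. It would be interesting to determine the worst-case exponent in $n$, which lies in $(0,1/3]$. We also expect that the extra factor $\log n$ lost by treating the patterns in Section 3.4 separately can be removed. This would give $\log T(\ell,d)=(d\log n)^{1/2+o(1)}$ throughout the range $\log n\le d\le n^{o(1)}$.
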